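\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}

\title{Sharp Bounds for the Discretization of the Shapley-Shubik Index for Interval Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shapley-Shubik index for interval decisions is a limit of the Shapley-Shubik index for $(j,k)$ simple games. We determine, up to absolute constants, how much is lost in the worst case if an interval simple game with $n\ge 3$ voters is replaced by a game with $j$ input and $k$ output levels. For the best deterministic choice of levels, the error in the power distribution, summed over all voters, is of order $\min\{1,n^{3/4}/j+\sqrt n/k\}$. For a single voter it is of order $\min\{1,(\ln n)/j+1/k\}$. For equidistant levels, $n^{3/4}$ has to be replaced by $n^{3/2}$ and $\ln n$ by $n$. The lower bounds apply to every way of computing power from the discretized game, and they persist for continuous games. Moreover, for any choice of $o(n^{3/4})$ levels per voter we construct two games that coincide on these levels and give almost all power to two disjoint coalitions.

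\vskip 3mm
\noindent{\it Math. Subj. Class.}: 91A12, 91B12, 65D32.

\noindent{\it JEL Class.}: C71, D71.
\end{abstract}

\section{Introduction}

Suppose that a committee has to fix a tax rate or a budget share. Every member names a number from an interval, and a monotone rule turns these numbers into the decision. A ballot, or a table specifying the rule, has room for finitely many options only. If we want to measure the influence of the members from such a table, we need to know how many options it has to list and which ones.

For binary decisions, influence is commonly measured by the Shapley-Shubik index \cite{SS}. Freixas \cite{Freixas} extended it to the $(j,k)$ simple games of \cite{FZ}, which have $j$ ordered input levels and $k$ ordered output levels. Kurz \cite{Kurz14,Kurz18} proposed the corresponding index $\Psi$ for inputs and outputs in $[0,1]$. Kurz, Moyouwou, and Touyem \cite{KMT} connected the two models. They embedded $(j,k)$ simple games as step functions on an equidistant grid, without changing the power distribution, and showed that $\Psi$ is \emph{discretizable}: it commutes with uniform limits of regular step functions. This property is one of the four axioms in their characterization of $\Psi$; for a later axiomatization see \cite{KMT2}. It is a limit statement for a fixed game and comes without a rate.

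Here we determine how far it can be strengthened. We measure the error of a discretization by the largest distance between $\Psi(u)$ and $\Psi(v)$ over all pairs of games $u,v$ that have the same discretized game. For $n\ge3$ voters, Theorem~\ref{thm_main} gives the following orders, where every entry is to be capped at $1$ and is exact up to absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & single voter ($\|\cdot\|_\infty$) & all voters ($\|\cdot\|_1$)\\
\hline
equidistant levels & $n/j+1/k$ & $n^{3/2}/j+\sqrt n/k$\\
best possible levels & $(\ln n)/j+1/k$ & $n^{3/4}/j+\sqrt n/k$\\
\hline
\end{tabular}
\end{center}
The first row also describes the worst-case error of the index of Freixas as an approximation of $\Psi$. So for fixed $n$ the convergence is uniform over all games, including the discontinuous ones. It is not uniform in $n$, and equidistant levels are far from optimal. Levels that accumulate at both ends of the interval reduce $n^{3/2}$ to $n^{3/4}$, and no deterministic choice does better, even if different voters get different levels. Below that threshold one cannot even tell which of two disjoint coalitions holds almost all of the power, see Theorem~\ref{thm_example}.

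We are not aware of earlier rates for this problem. The closest tool is the standard fact that a monotone $\{0,1\}$-valued function is non-constant on at most a fraction $n/j$ of the cells of a grid with $j^n$ cells, as used by Harms and Yoshida \cite{HY}. It leads to the upper bound $O(n/j)$ for a single voter, and so to $O(n^2/j)$ for all voters. Our error measure is the diameter of information, and bounding it from below by two indistinguishable functions is the usual method of information-based complexity \cite{TWW}. For the integration of monotone functions, where one counts function values instead of levels, see \cite{HNW,Pap}. Bounds on the change of the Shapley value under perturbations of a set function can be found in \cite{LCL,YKP}, and the effect of rounding the weights of a binary weighted game is studied in \cite{BDSV}. We use the diagonal formula of Owen \cite{Owen} and, like \cite{DDS}, write Shapley values as correlations.

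Section~\ref{sec_prelim} fixes the notation and provides two auxiliary estimates. The upper bounds are proved in Section~\ref{sec_upper}. Section~\ref{sec_lower} derives all matching lower bounds from one construction and ends with the main theorem. Some questions are collected in Section~\ref{sec_conclusion}, and the appendix contains the example with two disjoint coalitions.

\section{Preliminaries}
\label{sec_prelim}

Throughout, $N=\{1,\dots,n\}$ is the set of voters, $n\ge3$, and $j,k\ge2$ are integers. For $x\in[0,1]^n$ and $S\subseteq N$, the restrictions of $x$ to $S$ and to $N\setminus S$ are $x_S$ and $x_{-S}$. \emph{Monotone} means weakly increasing in every coordinate. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Further, $y_+=\max\{y,0\}$ and $[y]_0^1=\min\{y_+,1\}$.

\subsection{Games and their discretizations}

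An \emph{interval simple game} is a monotone function $v\colon[0,1]^n\to[0,1]$ with $v(\mathbf 0)=0$ and $v(\mathbf 1)=1$. Its \emph{dual} is the interval simple game $v^*(x)=1-v(\mathbf 1-x)$. A \emph{$(j,k)$ simple game} is a monotone function $\{0,\dots,j-1\}^n\to\{0,\dots,k-1\}$ that attains the values $0$ and $k-1$.

\begin{definition}
A \emph{$j$-grid} is a product $G=G_1\times\dots\times G_n$ with $\{0,1\}\subseteq G_i\subseteq[0,1]$ and $|G_i|\le j$ for all $i\in N$. A \emph{$(j,k)$-discretization} $(G,r)$ consists of a $j$-grid $G$ and a monotone map $r\colon[0,1]\to\{0,\dots,k-1\}$ with $r(0)=0$ and $r(1)=k-1$. The \emph{discretized game} $v_{G,r}$ is the restriction of $r\circ v$ to $G$. The \emph{equidistant} discretization is $(E_j^n,r_k)$, where $E_j=\{0,\frac1{j-1},\dots,1\}$ and $r_k(y)=\lfloor(k-1)y+\frac12\rfloor$.
\end{definition}

If all $G_i$ have exactly $j$ elements, then $v_{G,r}$ is a $(j,k)$ simple game after relabeling the inputs.

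\subsection{Power indices}

Let the voters reveal the coordinates of $x$ one after another. When the members of $S$ have done so, the possible outcomes span an interval of length
\[
o(S)=v(x_S,\mathbf 1_{-S})-v(x_S,\mathbf 0_{-S}).
\]
If $S_i$ is the set of voters preceding $i$, we call $o(S_i)-o(S_i\cup\{i\})$ the \emph{contribution} of $i$. The contributions are non-negative and sum to one. The index of \cite{Kurz14,KMT} is
\begin{equation}
\label{eq_def}
\Psi_i(v)=\E\bigl[o(S_i)-o(S_i\cup\{i\})\bigr],
\end{equation}
where the vote vector $x=U$ is uniform on $[0,1]^n$ and the ordering is uniform and independent of $U$. The index $\SSI$ of a $(j,k)$ simple game \cite{Freixas} is given by the same formula, divided by $k-1$, with votes uniform on $\{0,\dots,j-1\}$ and with $j-1$ as the top vote, see \cite[Subsection 2.3]{KMT}.

All vote distributions below consist of finitely many atoms and a density. A bounded monotone function is Riemann integrable, also after fixing some coordinates, so the expectations we use exist.

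\begin{definition}
For $q\in\{1,\infty\}$ the \emph{discretization error} of $(G,r)$ is
\[
\Delta_q(G,r)=\sup\bigl\{\|\Psi(u)-\Psi(v)\|_q\,:\,u_{G,r}=v_{G,r}\bigr\},
\]
where $u$ and $v$ range over the interval simple games on $N$. By $\Delta_q(G)$ we denote the same supremum over all pairs with $u=v$ on $G$.
\end{definition}

Clearly $\Delta_q(G)\le\Delta_q(G,r)\le2$. The definition is justified by the following observation.

\begin{proposition}
\label{prop_ssi}
For every rule $\Phi$ that assigns a vector in $\mathbb R^n$ to each discretized game we have $\sup_v\|\Phi(v_{G,r})-\Psi(v)\|_q\ge\Delta_q(G,r)/2$. If $(G,r)$ is equidistant, then $\sup_v\|\SSI(v_{G,r})-\Psi(v)\|_q\le\Delta_q(G,r)$.
\end{proposition}
\begin{proof}
The first claim is the triangle inequality. For the second, let $\ell(y)=h/(j-1)$ for $h/j\le y<(h+1)/j$, where $0\le h<j$, and let $\ell(1)=1$. The map $\ell$ fixes every point of $E_j$, and $\ell(U_i)$ is uniform on $E_j$. Hence the interval simple game $\hat v(x)=r_k(v(\ell(x_1),\dots,\ell(x_n)))/(k-1)$ satisfies $\hat v_{G,r}=v_{G,r}$ and $\Psi(\hat v)=\SSI(v_{G,r})$.
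\end{proof}

\subsection{The roll call in continuous time}

We generate the ordering by calling times $t_1,\dots,t_n$, which are uniform on $[0,1]$ and independent of each other and of $U$. Let $\xi_i(t)$ be the indicator of the event $t_i\le t$, and let $X_i(t)=\xi_i(t)U_i$. If $f$ is an interval simple game or a difference of two such games, let $\Psi^0_i(f)$ be the expected jump of $f(X(t))$ at time $t_i$, that is,
\begin{equation}
\label{eq_owen}
\Psi^0_i(f)=\int_0^1\E f(U_i,X(t)_{-i})\dt-\int_0^1\E f(0,X(t)_{-i})\dt .
\end{equation}
Separating the two terms of $o(S)$, and using that $\mathbf 1-U$ is uniform, we get
\begin{equation}
\label{eq_halves}
\Psi(v)=\Psi^0(v)+\Psi^0(v^*)=\Psi(v^*).
\end{equation}
We abbreviate $\tau=t(1-t)$. Conditioning on $\xi_i(t)$ shows that the difference of the two integrands in (\ref{eq_owen}) equals $\E[f(X(t))(\xi_i(t)-t)]/\tau$. So for $\sigma\in\{-1,0,1\}^n$,
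\begin{equation}
\label{eq_corr}
\sum_{i\in N}\sigma_i\Psi^0_i(f)=\int_0^1\frac{\E[f(X(t))R(t)]}{\tau}\dt,
\qquad R(t)=\sum_{i\in N}\sigma_i(\xi_i(t)-t).
\end{equation}
If $\sigma$ has $m$ non-zero entries, then expanding the powers gives
\begin{equation}
\label{eq_moments}
\E R(t)^2=m\tau\qquad\text{and}\qquad\E R(t)^4\le3(m\tau)^2+m\tau .
\end{equation}

The first two bounds of the next lemma are routine. The third is the source of the exponent $3/4$ in the upper bound.

\begin{lemma}
\label{lem_norm}
Let $f$ be a difference of two interval simple games and $\kappa,\lambda>0$. Assume that $\E|f(U_S,\mathbf 0_{-S})|\le\kappa$ for all $S\subseteq N$. Then $\|\Psi^0(f)\|_\infty\le2\kappa$ and $\|\Psi^0(f)\|_1\le4\kappa\sqrt n$. If in addition $\int_0^1\E|f(X(t))|\dt\le\lambda$, then
\[
\|\Psi^0(f)\|_1\le40\bigl(\sqrt{n\kappa\lambda}+\kappa\bigr).
\]
\end{lemma}
\begin{proof}
The first bound follows from (\ref{eq_owen}). Choose $\sigma\in\{-1,1\}^n$ such that the left-hand side of (\ref{eq_corr}) is $\|\Psi^0(f)\|_1$. Let $Z=|R(t)|/\tau$ and let $W\le\kappa$ be the conditional expectation of $|f(X(t))|$ given $\xi(t)$. Then $\|\Psi^0(f)\|_1\le\int_0^1\E[WZ]\dt$.

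Let $0<\theta\le\frac12$. We have $\E Z\le\sqrt{n/\tau}$, and $\tau\ge t/2$ for $t\le\frac12$. So the times outside $[\theta,1-\theta]$ contribute at most
\[
2\kappa\int_0^\theta\sqrt{2n/t}\dt=4\kappa\sqrt{2n\theta}.
\]
The choice $\theta=\frac12$ gives the second bound.

For the third we may assume $\lambda\le\kappa$, and we take $\theta=\max\{\lambda/(2\kappa),1/n\}$. By (\ref{eq_moments}),
\[
\int_\theta^{1-\theta}\E Z^4\dt\le2\int_\theta^\infty\Bigl(\frac{12n^2}{t^2}+\frac{8n}{t^3}\Bigr)\dt\le\frac{32n^2}{\theta}.
\]
With $\Lambda=\sqrt{n/\theta}$ we have $WZ\le\Lambda W+\kappa Z^4/\Lambda^3$. Hence $[\theta,1-\theta]$ contributes at most $\lambda\sqrt{n/\theta}+32\kappa\sqrt{n\theta}$. The total is at most
\[
\lambda\sqrt{n/\theta}+38\kappa\sqrt{n\theta}\le\sqrt{2n\kappa\lambda}+38\sqrt{n\kappa\lambda/2}+38\kappa ,
\]
which gives the claim.
\end{proof}

Part (b) of the following lemma says that slightly lower votes can be compensated by letting the roll call run slightly longer.

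\begin{lemma}
\label{lem_shift}
Let $f\colon[0,1]^m\to[0,1]$ be monotone and $\rho,\eta\ge0$, and let $Y,Y'$ be random votes.
\begin{enumerate}
\item[(a)] Assume $\Prob(Y>y)\le\Prob(Y'>y)+\eta$ for all $y\in[0,1)$. If the arguments of $f$ are independent and one of them is changed from a copy of $Y$ to a copy of $Y'$, then the expectation of $f$ drops by at most $\eta$.
\item[(b)] Assume $\Prob(Y>y)\le(1+\rho)\Prob(Y'>y)+\eta$ for all $y\in[0,1)$. Let $F(t)=\E f(\xi_1(t)Y_1,\dots,\xi_m(t)Y_m)$, with independent copies $Y_i$ of $Y$, and define $\tilde F(t)$ in the same way from $Y'$. Then $\int_0^1(F(t)-\tilde F(t))\dt\le\rho+m\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fixing the other arguments leaves a monotone function $g\colon[0,1]\to[0,1]$. Each set $\{g>s\}$ has the form $(y,1]$ or $[y,1]$, so that $\Prob(g(Y)>s)\le\Prob(g(Y')>s)+\eta$. Now integrate over $s\in[0,1]$.

(b) For $t\le1/(1+\rho)$ the variables $\xi_i(t)Y$ and $\xi_i((1+\rho)t)Y'$ satisfy the assumption of (a). Thus $F(t)\le\tilde F((1+\rho)t)+m\eta$. Integrate this inequality and use $F\le1$ on the remaining interval, whose length is at most $\rho$.
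\end{proof}

\section{Upper bounds for the discretization error}
\label{sec_upper}

We first dispose of the outputs. For every interval simple game $v$, also $r_k\circ v/(k-1)$ is an interval simple game, and it differs from $v$ by at most $1/(2(k-1))$. We apply Lemma~\ref{lem_norm} to both summands in (\ref{eq_halves}) and to both games of a pair. This gives, for every grid $G$,
\begin{equation}
\label{eq_output}
\Delta_\infty(G,r_k)\le\Delta_\infty(G)+\frac4{k-1},\qquad
\Delta_1(G,r_k)\le\Delta_1(G)+\frac{8\sqrt n}{k-1}.
\end{equation}

In this section all voters have the same levels. A \emph{level set} $H$ arises from $[0,1]$ by deleting finitely many disjoint open intervals $(\alpha,\beta)$, which we call its \emph{gaps}. It may be infinite. Let $\lfloor y\rfloor_H$ and $\lceil y\rceil_H$ denote rounding down and up to $H$, applied coordinatewise to vectors. We set
\[
v^-(x)=v(\lfloor x\rfloor_H)\qquad\text{and}\qquad v^+(x)=v(\lceil x\rceil_H).
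\]
If $u=v$ on $H^n$, then both $u$ and $v$ lie between the interval simple games $v^-$ and $v^+$. In that case $u^*=v^*$ on $(1-H)^n$. For a gap $(\alpha,\beta)$ and $y\in[\alpha,\beta)$ we have
\begin{equation}
\label{eq_tails}
\Prob(\lceil U_i\rceil_H>y)=1-\alpha\qquad\text{and}\qquad\Prob(\lfloor U_i\rfloor_H>y)=1-\beta .
\end{equation}
For all other $y\in[0,1)$ both probabilities equal $1-y$.

For a finite level set $H$, let $\omega(H)$ be the largest length of a gap and
\[
\rho(H)=\max_{(\alpha,\beta)\text{ a gap of }H}\ \frac{\beta-\alpha}{\min\{\alpha,1-\beta\}+1/n}.
\]

\begin{proposition}
\label{prop_upper}
For every finite level set $H$ we have $\Delta_\infty(H^n)\le10\rho(H)$ and $\Delta_1(H^n)\le8n^{3/2}\omega(H)$.
\end{proposition}
\begin{proof}
Let $u=v$ on $H^n$, $\rho=\rho(H)$, and $\omega=\omega(H)$. Both parameters are the same for $1-H$. So by (\ref{eq_halves}) it suffices to prove half of each bound for $\Psi^0(u-v)$.

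By (\ref{eq_tails}) and Lemma~\ref{lem_shift}(a), $\E(v^+-v^-)(U_S,\mathbf 0_{-S})\le n\omega$ for all $S$. Lemma~\ref{lem_norm} gives $\|\Psi^0(u-v)\|_1\le4n^{3/2}\omega$.

Next, every gap satisfies $\beta-\alpha\le\rho$ and $1-\alpha\le(1+\rho)(1-\beta)+\rho/n$. Consider the two integrals in (\ref{eq_owen}) for $f=v^+-v^-$. The second is at most $2\rho$ by Lemma~\ref{lem_shift}(b) with $\eta=\rho/n$. In the first we replace $\lceil U_i\rceil_H$ by $\lfloor U_i\rfloor_H$ at a cost of at most $\rho$, condition on this vote, and obtain the bound $3\rho$ in the same way. Since $|u-v|\le v^+-v^-$, we conclude $|\Psi_i^0(u-v)|\le5\rho$.
\end{proof}

The games in our lower bounds will be discontinuous, while the axiomatization in \cite{KMT} concerns approximable games, a class containing the continuous ones. This makes no difference.

\begin{corollary}
\label{cor_continuous}
The values $\Delta_q(G)$ and $\Delta_q(G,r)$ do not change if the suprema are restricted to continuous games.
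\end{corollary}
\begin{proof}
Take a finite level set $H$ containing all $G_i$. The piecewise multilinear interpolation of the values of $v$ on $H^n$ is a continuous interval simple game that agrees with $v$ on $H^n\supseteq G$. By Proposition~\ref{prop_upper} its power distribution tends to $\Psi(v)$ as $\omega(H)\to0$.
\end{proof}

Equidistant levels have $\omega(E_j)=1/(j-1)$ and $\rho(E_j)=n/(j-1)$. Geometric spacing makes $\rho$ much smaller.

\begin{corollary}
\label{cor_log}
There is a level set $H$ with $|H|\le j$ and $\Delta_\infty(H^n)\lesssim(\ln n)/j$.
\end{corollary}
\begin{proof}
Let $M=\lfloor(j-1)/2\rfloor$. If $M<\ln n$, then $j\le4\ln n$ and the claim is trivial. Otherwise let $H$ consist of the numbers $\alpha_h=((1+n/2)^{h/M}-1)/n$ and $1-\alpha_h$ for $0\le h\le M$. As $\alpha_M=\frac12$, we have $|H|=2M+1$ and $\rho(H)=(1+n/2)^{1/M}-1\le2(\ln n)/M$.
\end{proof}

For the sum over all voters we group the gaps by their distance to $\{0,1\}$ and treat one group at a time.

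\begin{lemma}
\label{lem_block}
Let $0<\delta\le p\le\frac12$, and let $H$ be a level set whose gaps have length at most $\delta$ and lie in $[p,1-p]$. If two interval simple games $u$ and $v$ agree on $H^n$, then
\[
\|\Psi(u)-\Psi(v)\|_1\le300\,\delta\,(n/p)^{3/4}.
\]
\end{lemma}
\begin{proof}
Every gap satisfies $1-\alpha\le(1+\delta/p)(1-\beta)$. So Lemma~\ref{lem_shift}(b) with $\eta=0$ yields
\[
\int_0^1\E(v^+-v^-)(X(t))\dt\le\lambda:=\delta/p .
\]

Let $Y^\pm$ be random vectors with independent coordinates of density $1\mp\delta/p$ on $[0,p)$, density $1$ on $[p,1-p]$, and density $1\pm\delta/p$ on $(1-p,1]$. For $y\in[p,1-p]$ we have $\Prob(Y_i^\pm>y)=1-y\pm\delta$, and for all $y$ we have $\Prob(Y_i^->y)\le1-y\le\Prob(Y_i^+>y)$. By (\ref{eq_tails}) and Lemma~\ref{lem_shift}(a) with $\eta=0$,
\[
\E(v^+-v^-)(U_S,\mathbf 0_{-S})\le\E v(Y^+_S,\mathbf 0_{-S})-\E v(Y^-_S,\mathbf 0_{-S}).
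\]
Each of the two densities $\phi$ has relative entropy $\int\phi\ln\phi\le\int(\phi-1)^2=2\delta^2/p$ with respect to the uniform distribution. Relative entropy is additive over independent coordinates. By Pinsker's inequality \cite[Section 2.4]{Tsy}, the total variation distance is at most the square root of half the relative entropy. So $Y^+$ and $Y^-$ are within total variation distance $\delta\sqrt{n/p}$ of $U$, and the right-hand side above is at most $\kappa:=2\delta\sqrt{n/p}$.

Now $\sqrt{n\kappa\lambda}=\sqrt2\,\delta(n/p)^{3/4}$ and $\kappa\le2\delta(n/p)^{3/4}$. Lemma~\ref{lem_norm} gives $\|\Psi^0(u-v)\|_1\le150\,\delta(n/p)^{3/4}$. The same bound holds for the duals, since $1-H$ also satisfies the assumptions.
\end{proof}

\begin{proposition}
\label{prop_graded}
There is a level set $H$ with $|H|\le j$ and $\Delta_1(H^n)\lesssim n^{3/4}/j$.
\end{proposition}
\begin{proof}
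Let $M=\lfloor j/30\rfloor$. If $M<n^{3/4}$, then $j\le60n^{3/4}$ and the claim is trivial. Otherwise set $K=\lceil2\log_2M\rceil\le2M$. For $l=2,\dots,K$ divide $[2^{-l},2^{1-l}]$ and its mirror image $[1-2^{1-l},1-2^{-l}]$ into
\[
m_l=\lceil2^{-l/8}M\rceil
\]
equal parts each. Let $H$ consist of $0$, $1$, and the endpoints of all parts. As $\sum_{l\ge2}2^{-l/8}<11$, we have $|H|\le2(11M+K)+3\le30M\le j$.

Let $H_l$ be the level set whose gaps are the interiors of the $2m_l$ parts with index $l$. Given $v$, set $v_1=v$ and $v_l(x)=v_{l-1}(\lfloor x\rfloor_{H_l})$. Then $v_l=v_{l-1}$ on $H_l^n$. Lemma~\ref{lem_block} with $p=2^{-l}$ and $\delta=p/m_l$ gives
\[
\|\Psi(v)-\Psi(v_K)\|_1\le\sum_{l=2}^K\frac{300\,n^{3/4}\,2^{-l/4}}{m_l}\le\frac{3300\,n^{3/4}}{M}.
\]

The games $v_K$ and $v^-=v(\lfloor\cdot\rfloor_H)$ agree at every vector that has no coordinate in $(0,2^{-K})\cup(1-2^{-K},1)$. With probability at least $1-2n/M^2$ no vote $U_i$ lies in this set, and then all contributions in (\ref{eq_def}) coincide for the two games. Since contributions are non-negative and sum to one,
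\[
\|\Psi(v_K)-\Psi(v^-)\|_1\le4n/M^2\le4n^{3/4}/M .
\]
Thus $\|\Psi(v)-\Psi(v^-)\|_1\lesssim n^{3/4}/j$ for every $v$. If $u=v$ on $H^n$, then $u^-=v^-$, and the claim follows.
\end{proof}

\section{Lower bounds for the discretization error}
\label{sec_lower}

We start with an informal description. Take two coalitions $A$ and $B$ of $n/3$ voters each, for whose members it only matters whether their vote is zero. Let the decision depend on the sum of the remaining votes minus the number of zeros in $A\cup B$. This sum fluctuates by about $\sqrt n$, so we can arrange that the outcome is settled when about $\sqrt n$ voters are still uncalled. At that moment the numbers of uncalled voters in $A$ and in $B$ differ by only about $n^{1/4}$. Counting the zeros in $A$ twice and ignoring those in $B$ therefore changes the tally by about $n^{1/4}$, but it moves the power of $B$ to $A$. On the other hand, $j$ levels determine the sum of the votes only up to about $n/j$. The change can be hidden between the levels as long as $n/j\ge n^{1/4}$, that is, $j\le n^{3/4}$.

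\subsection{Hiding a transfer of power}
\label{subsec_construction}

Let $A$ and $B$ be disjoint coalitions of size $d$, where $1\le d<n/2$, and let $C=N\setminus(A\cup B)$. Choose $0<\theta\le\frac14$ such that $b:=d\theta\ge\frac14$, and set $\gamma=1/(2\sqrt b)\le1$. Let $z_A(x)$ and $z_B(x)$ be the numbers of zero coordinates of $x$ in $A$ and in $B$. For a monotone real function $Q$ that depends on $x_C$ only, we set
\[
T=Q-\frac{z_A+z_B}{b}\qquad\text{and}\qquad D=\frac{z_B-z_A}{b}.
\]
We call a function $f$ \emph{tame} if $|f(y)-f(x)|\le T(y)-T(x)$ whenever $x\le y$. Then $T+f$ and $T-f$ are monotone. The function $D$ is tame, and so is every $1$-Lipschitz function of $T$. Negatives, minima, and maxima of tame functions are tame.

Given a tame function $P\ge0$, we define the tame functions
\[
\tilde P=\min\{P,(106-|T|)_+\}\qquad\text{and}\qquad e=\max\{-\tilde P,\min\{D,\tilde P\}\},
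\]
and for $x\notin\{\mathbf 0,\mathbf 1\}$ we set
\begin{equation}
\label{eq_games}
v(x)=\Bigl[\frac12+\frac{T(x)}{212}\Bigr]_0^1,\qquad
u(x)=\Bigl[\frac12+\frac{T(x)+e(x)}{212}\Bigr]_0^1 .
\end{equation}
With the values $0$ at $\mathbf 0$ and $1$ at $\mathbf 1$, these are interval simple games. If $e(x)\ne0$, then $x\notin\{\mathbf 0,\mathbf 1\}$ and both $T(x)$ and $T(x)+e(x)$ lie in $[-106,106]$. Hence $u-v=e/212$ everywhere. In particular, $u=v$ wherever $P=0$.

\begin{lemma}
\label{lem_transfer}
Let $\mu\ge0$. Assume that for all $t\in[1-2\theta,1-\theta]$,
\[
\E\bigl[\min\{P(X(t)),\gamma\}\cdot1_{\{|Q(X(t))|\le5\}}\bigm|X(t)_{A\cup B}\bigr]\ge\mu .
\]
Then the games (\ref{eq_games}) satisfy $\sum_{i\in A\cup B}|\Psi_i(u)-\Psi_i(v)|\gtrsim\mu\sqrt b$.
\end{lemma}
\begin{proof}
Almost surely $\mathbf 1-X(t)$ has no zero coordinate, so that $D$ and $e$ vanish there. By (\ref{eq_corr}), $\Psi^0(u^*)=\Psi^0(v^*)$. Let $\sigma$ be $1$ on $A$, $-1$ on $B$, and $0$ on $C$. Then $R(t)=bD(X(t))$ almost surely, and
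\begin{equation}
\label{eq_transfer}
\sum_{i\in N}\sigma_i\bigl(\Psi_i(u)-\Psi_i(v)\bigr)=\frac1{212}\int_0^1\frac{\E[e(X(t))R(t)]}{\tau}\dt .
\end{equation}
Since $eD\ge0$, we get a lower bound by restricting to any set of times and any event.

Let $t\in[1-2\theta,1-\theta]$, so that $\theta/2\le\tau\le2\theta$. By (\ref{eq_moments}), $V:=\E R(t)^2=2d\tau\ge b\ge\frac14$ and $\E R(t)^4\le7V^2$. The Paley-Zygmund inequality gives
\[
\Prob\bigl(R(t)^2\ge V/4\bigr)\ge\frac{(3/4)^2V^2}{\E R(t)^4}\ge\frac9{112}>\frac2{25}.
\]
The expectation of $z_A+z_B$ at $X(t)$ is at most $4b$, so this sum exceeds $100b$ with probability at most $\frac1{25}$. Hence the event that $|R(t)|\ge\sqrt b/2$ and $z_A+z_B\le100b$ has probability at least $\frac1{25}$. Up to a null set it is determined by $X(t)_{A\cup B}$.

On this event $|D|\ge\gamma$. If also $|Q|\le5$, then $|T|\le105$ and therefore $|e|\ge\min\{P,\gamma\}$. It follows that $\E[e(X(t))R(t)]\ge\mu\sqrt b/50$. The time interval has length $\theta$ and $\tau\le2\theta$ on it, so the integral in (\ref{eq_transfer}) is at least $\mu\sqrt b/100$.
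\end{proof}

For the input levels we let $Q$ and $P$ be sums of individual scores. Integrals without limits are taken over $[0,1]$.

\begin{lemma}
\label{lem_scores}
Let $G$ be a grid and $\eta>0$. For $i\in C$ let $g_i\colon[0,1]\to[0,1]$ be monotone with $g_i(0)=0$. Let $h_i\colon[0,1]\to[0,\eta]$ vanish on $G_i$ and satisfy $|h_i(y)-h_i(x)|\le g_i(y)-g_i(x)$ for $x\le y$. Assume that
\[
\sum_{i\in C}\int g_i^2\le1,\qquad\theta\sum_{i\in C}\int g_i\le1,\qquad s:=\sum_{i\in C}\int h_i>0 .
\]
Then the games (\ref{eq_games}) for $Q(x)=\sum_{i\in C}(g_i(x_i)-\int g_i)$ and $P(x)=\sum_{i\in C}h_i(x_i)$ agree on $G$, and
\[
\sum_{i\in A\cup B}|\Psi_i(u)-\Psi_i(v)|\gtrsim\min\Bigl\{s\sqrt b,\frac{s}{s+\eta}\Bigr\}.
\]
\end{lemma}
\begin{proof}
The function $P$ is tame and vanishes on $G$, so $u=v$ on $G$. Fix $t\in[1-2\theta,1-\theta]$ and evaluate $P$ and $Q$ at $X(t)$. They are independent of $X(t)_{A\cup B}$.

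Let $Q_i$ be $Q$ without its $i$th summand. Its variance is at most $1$, and its mean has absolute value at most $(1-t)\sum_{l\in C}\int g_l\le2$. So $\E Q_i^2\le5$ and $\Prob(|Q_i|\le4)\ge\frac12$. The event $|Q_i|\le4$ is independent of $X_i(t)$ and implies $|Q|\le5$. Therefore
\[
\E\bigl[P\cdot1_{\{|Q|\le5\}}\bigr]\ge\frac12\sum_{i\in C}\E h_i(X_i(t))=\frac{ts}2\ge\frac s4 .
\]
By independence we also have $\E P^2\le s(s+\eta)$. For $0<c\le1$ the inequality $\min\{P,\gamma\}\ge cP-c^2P^2/(4\gamma)$ holds. We take $c=\min\{1,\gamma/(2(s+\eta))\}$ and see that Lemma~\ref{lem_transfer} applies with $\mu=cs/8$. Since $\gamma\sqrt b=\frac12$, the claim follows.
\end{proof}

\subsection{Input and output levels}

\begin{proposition}
\label{prop_lower_main}
For every $n\ge3$ there is an interval simple game $v$ with the following property. For every $j$ and every $j$-grid $G$, some interval simple game $u$ agrees with $v$ on $G$ and satisfies
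\[
\|\Psi(u)-\Psi(v)\|_1\gtrsim\min\{1,n^{3/4}/j\}.
\]
\end{proposition}
\begin{proof}
Let $d=\lfloor n/3\rfloor$ and $\theta=1/(4\sqrt d)$, so that $b=\sqrt d/4$. For $d$ fixed members $i$ of $C$ we set
\[
g_i(x)=\frac x{\sqrt d}\qquad\text{and}\qquad h_i(x)=\frac1{\sqrt d}\min\Bigl\{\dist(x,G_i),\frac1{4j}\Bigr\},
\]
and for the others $g_i=h_i=0$. Then $\sum\int g_i^2=\frac13$ and $\theta\sum\int g_i=\frac18$. The points at distance less than $1/(4j)$ from $G_i$ have measure at most $\frac12$. Hence $s\ge\sqrt d/(8j)$, and we can take $\eta=1/(4j\sqrt d)\le2s$. The minimum in Lemma~\ref{lem_scores} is at least $\min\{d^{3/4}/(16j),\frac13\}$. The game $v$ does not involve the functions $h_i$, so it depends on neither $j$ nor $G$.
\end{proof}

As $v$ does not depend on the grid, the bound also applies to deterministic procedures that choose their levels adaptively while evaluating the game. Run such a procedure on $v$, and let $G_i$ consist of $0$, $1$, and the levels it has used for voter $i$. It then returns the same answer for $u$.

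For equidistant levels we can do better by looking only at the few highest votes.

\begin{proposition}
\label{prop_lower_equi}
We have $\Delta_1(E_j^n)\gtrsim\min\{1,n^{3/2}/j\}$.
\end{proposition}
\begin{proof}
Let $d=\lfloor n/3\rfloor$ and $\theta=\frac14$, so that $b=d/4$. The function $g(x)=(1-d(1-x))_+$ takes at most $J:=2+j/d$ values on $E_j$. For $d$ members of $C$ we set $g_i=g$ and
\[
h_i(x)=\min\Bigl\{\dist\bigl(g(x),g(E_j)\bigr),\frac1{4J}\Bigr\},
\]
and for the others $g_i=h_i=0$. Then $\sum\int g_i^2=\frac13$ and $\theta\sum\int g_i=\frac18$. With probability $1/d$ we have $U_i\ge1-1/d$, and given this, $g(U_i)$ is uniform on $[0,1]$. Thus $s\ge1/(8J)$, and we can take $\eta=1/(4J)\le2s$. The minimum in Lemma~\ref{lem_scores} is at least $\min\{\sqrt d/(16J),\frac13\}\gtrsim\min\{1,d^{3/2}/j\}$.
\end{proof}

For the error of a single voter we let $A$ and $B$ be singletons.

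\begin{proposition}
\label{prop_lower_single}
Every finite level set $H$ satisfies $\Delta_\infty(H^n)\gtrsim\min\{1,\rho(H)\}$. Every $j$-grid $G$ satisfies $\Delta_\infty(G)\gtrsim\min\{1,(\ln n)/j\}$.
\end{proposition}
\begin{proof}
Let $d=1$ and $\theta=b=\frac14$. Suppose that $0<\delta\le p\le1$, and that for $m\ge1$ voters $i\in C$ there is an open interval of length $\delta$ in $[1-p,1]$ that misses $G_i$. Let $\eta=1/(1+mp)$. For these voters let $g_i$ rise linearly from $0$ to $\eta$ along the interval and be constant on both sides of it, and let $h_i=\min\{g_i,\eta-g_i\}$. For the others let $g_i=h_i=0$. Then $\sum\int g_i^2\le\sum\int g_i\le mp\eta\le1$ and $s=m\delta\eta/4\le1$. The minimum in Lemma~\ref{lem_scores} is $s/2$, and $|A\cup B|=2$. Hence
\begin{equation}
\label{eq_gap}
\Delta_\infty(G)\gtrsim\frac{m\delta}{1+mp}.
\end{equation}

For the first claim let the gap $(\alpha,\beta)$ attain $\rho=\rho(H)$. By (\ref{eq_halves}) we may replace $H$ by $1-H$, so we assume $1-\beta\le\alpha$. With $m=n-2\ge n/3$, $\delta=\beta-\alpha$, and $p=1-\alpha$, the right-hand side of (\ref{eq_gap}) is
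\[
\frac{\delta}{1/m+(1-\beta)+\delta}\ge\frac{\rho}{3+\rho}.
\]

For the second claim let $K=\lfloor\log_2n\rfloor$ and consider the disjoint intervals $(1-2^{1-l},1-2^{-l})$ for $1\le l\le K$. One of them contains at most $j/K$ points of $G_i$ on average over $i\in C$. So for $m\ge(n-2)/2\ge n/6$ voters it contains at most $2j/K$ such points. We may thus take $p=2^{1-l}\ge2/n$ and $\delta=2^{-l}/(1+2j/K)$. Since $mp\ge\frac13$, the right-hand side of (\ref{eq_gap}) is at least $\delta/(4p)=1/(8+16j/K)$.
\end{proof}

Finally, the transfer can also be hidden between the output levels.

\begin{proposition}
\label{prop_lower_output}
Every $(j,k)$-discretization satisfies $\Delta_\infty(G,r)\gtrsim1/k$ and $\Delta_1(G,r)\gtrsim\min\{1,\sqrt n/k\}$.
\end{proposition}
\begin{proof}
Let $\theta=\frac14$, $b=d/4$, and $Q(x)=x_i$ for one fixed $i\in C$. Let $\Gamma$ be the set of all numbers $212y-106$, where $y$ is a discontinuity of $r$. Then $1\le|\Gamma|<k$. We use the tame function $P=\dist(T,\Gamma)/2$. If $e(x)\neq0$, the closed segment between $T(x)$ and $T(x)+e(x)$ lies in $[-106,106]$ and misses $\Gamma$. So $r\circ u=r\circ v$ on all of $[0,1]^n$.

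At any time $t\ge\frac12$, voter $i$ has been called with probability at least $\frac12$. Given this and $X(t)_{A\cup B}$, the value $T(X(t))$ is uniform on an interval of length one, so that $P\ge1/(8k)$ with probability at least $\frac12$. Hence Lemma~\ref{lem_transfer} applies with $\mu=\frac14\min\{1/(8k),\gamma\}$, and $\mu\sqrt b\gtrsim\min\{1,\sqrt d/k\}$. Now take $d=1$ for the first claim and $d=\lfloor n/3\rfloor$ for the second.
\end{proof}

\subsection{The order of the discretization error}

\begin{theorem}
\label{thm_main}
Let $n\ge3$ and $j,k\ge2$.
\begin{enumerate}
\item[(1)] With infima over all $(j,k)$-discretizations,
\begin{align*}
\inf\Delta_\infty(G,r)&\asymp\min\Bigl\{1,\frac{\ln n}j+\frac1k\Bigr\},\\
\inf\Delta_1(G,r)&\asymp\min\Bigl\{1,\frac{n^{3/4}}j+\frac{\sqrt n}k\Bigr\}.
\end{align*}
\item[(2)] For the equidistant $(j,k)$-discretization $(G,r)$,
\begin{align*}
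\sup_v\|\SSI(v_{G,r})-\Psi(v)\|_\infty&\asymp\Delta_\infty(G,r)\asymp\min\Bigl\{1,\frac nj+\frac1k\Bigr\},\\
\sup_v\|\SSI(v_{G,r})-\Psi(v)\|_1&\asymp\Delta_1(G,r)\asymp\min\Bigl\{1,\frac{n^{3/2}}j+\frac{\sqrt n}k\Bigr\}.
\end{align*}
\item[(3)] For every finite level set $H$ we have $\Delta_\infty(H^n)\asymp\min\{1,\rho(H)\}$.
\end{enumerate}
All three statements remain true if only continuous games are admitted.
\end{theorem}
\begin{proof}
Part (3) combines Propositions~\ref{prop_upper} and~\ref{prop_lower_single}. In (1), the upper bounds follow from (\ref{eq_output}), Corollary~\ref{cor_log}, and Proposition~\ref{prop_graded}. The lower bounds follow from Propositions~\ref{prop_lower_main}, \ref{prop_lower_single}, and~\ref{prop_lower_output}, since the larger of two numbers is at least half their sum. In (2) we use (\ref{eq_output}) and Proposition~\ref{prop_upper} for the upper bounds, Propositions~\ref{prop_lower_equi}--\ref{prop_lower_output} for the lower bounds, and Proposition~\ref{prop_ssi} for the comparison with $\SSI$. The last sentence follows from Corollary~\ref{cor_continuous}.
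\end{proof}

\section{Conclusion and open problems}
\label{sec_conclusion}

In the worst case, a $(j,k)$ simple game represents the power distribution of an interval decision only if $j$ and $k$ grow with the committee. For a small fixed error in the whole distribution, order $n^{3/4}$ input levels and order $\sqrt n$ output levels are necessary and sufficient. The equidistant grid behind the natural embedding of \cite{KMT} needs the square of this number of input levels. It was observed in \cite{KMT} that $\Psi$ depends only on the values of a game on the boundary of the cube. Our constructions make use of this, as the two games in (\ref{eq_games}) differ only where some vote is zero. We have not optimized the constants, so the results describe orders of growth and give little numerical guidance for small committees.

Three questions remain open. First, Theorem~\ref{thm_main}(3) gives the error of a single voter for every finite level set, and we do not know a corresponding formula for $\Delta_1(H^n)$. Second, our lower bounds concern levels that are chosen deterministically. They do not rule out that random levels have a smaller expected error. Third, it would be useful to know the rates for restricted classes of games, such as weighted medians or games with a bounded Lipschitz constant.

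\appendix

\section{An example with almost disjoint power distributions}

Proposition~\ref{prop_lower_main} guarantees only a small constant error for $j\le n^{3/4}$. A variant of the construction shows that $\Delta_1(G)$ tends to its largest possible value $2$ if $j=o(n^{3/4})$.

\begin{theorem}
\label{thm_example}
Let $0<\varepsilon<1$, $d=\lfloor n/3\rfloor$, and $2\le j\le\varepsilon^{3/2}d^{3/4}/64$. For every $j$-grid $G$ there are disjoint coalitions $A,B$ and interval simple games $u,v$ that agree on $G$ and satisfy
\[
\sum_{i\in A}\Psi_i(u)\ge1-6\varepsilon\qquad\text{and}\qquad\sum_{i\in B}\Psi_i(v)\ge1-6\varepsilon .
\]
\end{theorem}
\begin{proof}
The assumption implies $\sqrt d\ge25/\varepsilon$. Let $A,B,C$ be disjoint coalitions of size $d$, and set
\begin{align*}
Q(x)&=\frac{\varepsilon}{\sqrt d}\sum_{i\in C}\Bigl(x_i-\frac12\Bigr),&
P(x)&=\frac{\varepsilon}{\sqrt d}\sum_{i\in C}\min\Bigl\{\dist(x_i,G_i),\frac1{4j}\Bigr\},\\
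T&=Q-\frac{2(z_A+z_B)}{\sqrt d},&
D&=\frac{2(z_B-z_A)}{\sqrt d}.
\end{align*}
As in Subsection~\ref{subsec_construction}, the function $e=\max\{-P,\min\{D,P\}\}$ is tame and vanishes on $G$. Moreover, $T(\mathbf 0)<-1$ and $T(\mathbf 1)>0$. So
\[
u=[1+T+e]_0^1\qquad\text{and}\qquad v=[1+T-e]_0^1
\]
are interval simple games that agree on $G$. Interchanging $A$ and $B$ interchanges $u$ and $v$, so it suffices to treat $u$.

Let $t_0=1-1/\sqrt d\ge\frac12$ and $y=d^{1/4}/\sqrt\varepsilon$. We consider four events. For the first three the probability of failure is bounded by Chebyshev's inequality.
\begin{enumerate}
\item[(i)] $Q(U)\le1$. As $\E Q(U)^2=\varepsilon^2/12$, this fails with probability at most $\varepsilon^2/12$.
\item[(ii)] $z_A(X(t_0))\ge\sqrt d/2$. The left-hand side is binomial with mean $\sqrt d$, so this fails with probability at most $4/\sqrt d$.
\item[(iii)] At least $d/8$ voters $i\in C$ satisfy $t_i\le t_0$ and $\dist(U_i,G_i)\ge1/(4j)$. Each does so independently with probability at least $\frac14$, so this fails with probability at most $12/d$.
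\item[(iv)] $|R(t)|\le y$ for all $t\in[t_0,1]$, where $R(t)=\sum_{i\in A}\xi_i(t)-\sum_{i\in B}\xi_i(t)$. Given $t_i\le t$, the time $t_i$ is uniform on $[0,t]$. Hence $R(t)/t$ is a martingale when $t$ runs backwards from $1$. By Doob's maximal inequality the event fails with probability at most $\E R(t_0)^2/(t_0y)^2\le4\sqrt d/y^2=4\varepsilon$.
\end{enumerate}
With probability at least $1-5\varepsilon$ all four events occur and all $U_i$ are positive. Assume this. For $t\in[t_0,1]$, (iii) and (iv) give
\[
P(X(t))\ge\frac{\varepsilon\sqrt d}{32j}\ge\frac{2y}{\sqrt d}\ge|D(X(t))| .
\]
So $e=D$ along this part of the roll call, and
\[
u(X(t))=\Bigl[1+Q(X(t))-\frac{4z_A(X(t))}{\sqrt d}\Bigr]_0^1 .
\]
At $t=t_0$ this is zero by (i), (ii), and $Q(X(t_0))\le Q(U)$. At $t=1$ it is at least $1-|Q(U)|$. The jumps in between that are caused by voters outside $A$ add up to at most $Q(U)-Q(X(t_0))$. Hence the jumps caused by $A$ add up to at least
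\[
1-|Q(U)|-\bigl(Q(U)-Q(X(t_0))\bigr).
\]
The two subtracted terms are always non-negative and have expectation at most $\varepsilon/2$ each. As no jump is ever negative, $\sum_{i\in A}\Psi_i(u)\ge\sum_{i\in A}\Psi_i^0(u)\ge1-6\varepsilon$.
\end{proof}

\end{document}
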